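# A simple approximation scheme for the two-stage, two-dimensional knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caprara, Lodi and Monaci proved that packing a maximum-area set of rectangles in a unit square, orthogonally, without rotations and in two stages, admits a polynomial time approximation scheme. We give a short, self-contained proof. It needs no intermediate asymptotic scheme and no separate treatment of instances with a small optimum. Since it never refers to areas, it also holds for arbitrary nonnegative profits, a case that they left open.

*Keywords:* Two-dimensional knapsack; Shelf packing; Approximation scheme; Linear programming

## 1. Introduction

In the two-dimensional knapsack problem, one selects a most profitable set of rectangles that fit together in a square bin. In its *two-stage* version, the *Two-Dimensional Shelf Knapsack Problem* (2SKP), the rectangles must stand side by side on horizontal shelves. Caprara, Lodi and Monaci [1] gave an approximation scheme for the 2SKP when profits equal areas. Building on their work on two-stage bin packing [2], they first obtain a scheme with a small additive error. They then remove this error by a structural analysis of the instances whose optimum is close to zero. The proof takes sixteen lemmas, and uses integer programming in fixed dimension and approximation schemes for two other knapsack problems.

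We prove their theorem directly, by rounding a linear program. The rounding may create too many shelves, and we repair this by deleting every $k$-th shelf in order of height. Each loss is a fraction of the profit already packed, so no additive error arises and the profits may be arbitrary nonnegative numbers. We know of no other proof of the theorem of [1], and of no earlier scheme for arbitrary profits.

Approximation schemes are also known for unrestricted orthogonal packings when profits equal areas [3], and for guillotine packings with polynomially bounded integer data [4]. Neither is guaranteed to produce a two-stage packing. The work closest to ours in method concerns the multiple knapsack problem [5–7], where one packs items in slightly too many bins and discards the least profitable ones. In particular, Jansen [6] and Fairstein, Kulik and Shachnai [7] round configuration linear programs over blocks of bins, and our Lemma 4 is a variant of [7, Lemma 2.6].

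The individual tools are classical. We use the rounding of Shmoys and Tardos [8], the linear grouping of Fernandez de la Vega and Lueker [9], basic solutions as in Karmarkar and Karp [10], geometric shelf heights [11], partial enumeration [12] and shifting [13]. Guessing the heights of the tallest shelves is already done in [1]. Our contribution is the way these tools are combined, and none of the results just mentioned is assumed.

### Formal problem definition and notation

The input is a set $N=\{1,\dots,n\}$ of items. Item $j$ has a rational *width* $w_j\in(0,1]$, *height* $h_j\in(0,1]$ and *profit* $p_j\ge0$. The case of [1] is $p_j=w_jh_j$. For $S\subseteq N$, write $w(S)$ and $p(S)$ for the total width and profit, and $h(S)$ for the largest height, with $h(\emptyset):=0$. A *shelf* is a set $S$ with $w(S)\le1$. A *solution* is a family of disjoint shelves whose heights sum to at most 1, and $\mathrm{opt}(N)$ is the largest total profit of a solution. A *Polynomial Time Approximation Scheme* (PTAS) finds, for each fixed $\varepsilon>0$, a solution of profit at least $(1-\varepsilon)\mathrm{opt}(N)$ in polynomial time.

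Throughout, the items are numbered so that
$$w_1\ge w_2\ge\dots\ge w_n,$$
and we put $w_{n+1}:=0$ and $[j]:=\{1,\dots,j\}$.

We rely on two textbook facts; see [14].

* **(F1)** Linear programs are solvable in polynomial time. If a system of $q$ linear equations has a nonnegative solution, one with at most $q$ positive entries can be found in polynomial time.
* **(F2)** If a network with integer lower and upper bounds on its arcs has a feasible flow, then for any linear objective it has an integer optimal flow, which can be found in polynomial time.

## 2. A direct PTAS

Let $k\ge2$ be an integer, and define
$$\varepsilon:=1/k,\qquad \delta:=\varepsilon/2,\qquad c:=1/\delta^2+2,\qquad K:=k+kc/\delta .$$
We will find a solution of profit at least $(1-2\varepsilon)\mathrm{opt}(N)$.

The plan is as follows. For each of the $K$ tallest shelves of an optimal solution, we guess its height and its $k$ widest items. Let $H_K$ be the smallest of these heights. The other shelves are classified into levels whose heights decrease geometrically from $H_K$. A linear program distributes the items among the levels, and a flow makes this distribution integral. Apart from a factor close to 1, each low level then needs at most $c$ more shelves than the linear program paid for. These extra shelves have total height at most $cH_K/\delta$, however many levels there are. This is at most an $\varepsilon$ fraction of the height of the $K$ guessed shelves, so deleting every $k$-th shelf makes room for them.

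The algorithm is stated in Fig. 1. Sections 2.1–2.3 complete its description, and Section 2.4 contains the analysis.

> **Algorithm SHELF**
>
> **(a) Guessing.** Enumerate all heights $H_1\ge\dots\ge H_K$ in $\{0,h_1,\dots,h_n\}$ with $R:=1-\sum_{i\le K}H_i\ge0$, and all sets $G_1,\dots,G_K\subseteq N$ of at most $k$ items each. Perform Steps (b)–(e) for each guess, and return the best result.
>
> **(b) Relaxation.** Define the levels and solve the linear program (2)–(8). Skip the guess if the program is infeasible. *Comment:* See Section 2.1 and Lemma 2.
>
> **(c) Assignment.** Round its optimal solution to disjoint item sets $A_i$, one for each level $i$. *Comment:* See Section 2.2.
>
> **(d) Forming the shelves.**
>
> (d.1) For $i\le K$, form one shelf, possibly empty, from $A_i$. If $w(A_i)>1$, leave out a least profitable item of $G_i$. *Comment:* See Lemma 3.
>
> (d.2) For $i>K$, pack all of $A_i$ in shelves. *Comment:* See Section 2.3 and Lemma 4.
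>
> **(e) Deletion.** Number the shelves $1,2,\dots$ by increasing level index. Delete shelves $f,f+k,f+2k,\dots$, choosing $f\in[k]$ so as to lose the least profit. *Comment:* See Lemma 5.

**Fig. 1.** The approximation scheme.

### 2.1. Step (b): the linear program

Set $H_{K+1}:=H_K$. For $i=K+1,K+2,\dots$, let $H_{i+1}$ be the largest item height smaller than $(1-\delta)H_i$, stopping when there is none. We call the resulting indices $i$ *levels*. There are at most $K+n+1$ of them. Level $i$ is *tall* if $i\le K$, and *low* otherwise. Summing a geometric series gives
$$\sum_{i>K}H_i\le H_K/\delta. \tag{1}$$

For a tall level $i$, let $t_i:=\max G_i$ if $|G_i|=k$, and $t_i:=n$ otherwise. The guess is meant to fix which items of $[t_i]$ lie on the $i$-th shelf.

Item $j$ is *wide* if $w_j>\delta$, and *thin* otherwise. A *configuration* is a shelf, possibly empty, consisting of wide items. It has fewer than $1/\delta$ items, so there are at most $(n+1)^{1/\delta}$ configurations.

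The program has three kinds of nonnegative variables. Variable $m_i$ counts the shelves of level $i$, variable $x_{iC}$ counts those whose wide items form configuration $C$, and $y_{ij}$ indicates that item $j$ goes to level $i$.

$$\text{maximize}\quad \sum_{i}\sum_j p_jy_{ij} \tag{2}$$
subject to
$$\sum_i y_{ij}\le1\qquad\text{for all }j, \tag{3}$$
$$y_{ij}=0\qquad\text{whenever }h_j>H_i, \tag{4}$$
$$\sum_j w_jy_{ij}\le m_i\le n\qquad\text{for all }i, \tag{5}$$
$$\sum_Cx_{iC}=m_i\quad\text{for all }i,\qquad \sum_{C\ni j}x_{iC}=y_{ij}\quad\text{for all }i\text{ and all wide }j, \tag{6}$$
$$m_i=1,\qquad y_{ij}=1\ \ (j\in G_i),\qquad y_{ij}=0\ \ (j\in[t_i]\setminus G_i)\qquad\text{for }i\le K, \tag{7}$$
$$(1-\delta)\sum_{i>K}H_im_i\le R. \tag{8}$$

### 2.2. Step (c): rounding by a flow

Let $(m,x,y)$ be an optimal solution, let $P$ be its value, and put $Y_{ij}:=y_{i1}+\dots+y_{ij}$. Build a network with a source, a sink, a node $u_j$ for each item, and a node $v_{ij}$ for each level and item. Each $v_{i,n+1}$ denotes the sink. The arcs go:

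* from the source to $u_j$, with bounds $0$ and $1$, and profit $p_j$ per unit of flow;
* from $u_j$ to $v_{ij}$ whenever $h_j\le H_i$, with bounds $0$ and $1$;
* from $v_{ij}$ to $v_{i,j+1}$, with bounds $\lfloor Y_{ij}\rfloor$ and $\lceil Y_{ij}\rceil$.

By (3) and (4), routing $y_{ij}$ units through each arc $(u_j,v_{ij})$ gives a feasible flow of profit $P$. Using (F2), find an integer flow of profit at least $P$. Let $A_i$ be the set of items $j$ for which this flow uses the arc $(u_j,v_{ij})$. The sets $A_i$ are disjoint, and
$$\sum_ip(A_i)\ge P,\qquad h(A_i)\le H_i,\qquad \lfloor Y_{ij}\rfloor\le|A_i\cap[j]|\le\lceil Y_{ij}\rceil . \tag{9}$$
Moreover, (5) and summation by parts give
$$w(A_i)-m_i\ \le\ w(A_i)-\sum_jw_jy_{ij}\ =\ \sum_{j=1}^n(w_j-w_{j+1})\bigl(|A_i\cap[j]|-Y_{ij}\bigr). \tag{10}$$
By (9), the $j$-th term of the last sum is at most $w_j-w_{j+1}$. In particular, $w(A_i)\le m_i+1$.

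### 2.3. Step (d.2): packing a low level

Fix a low level $i$. Let $a_1<\dots<a_r$ be the wide items of $A_i$, and put $g:=\lfloor\delta m_i\rfloor+1$. The wide items form an initial segment of $N$, so (9) and (6) yield
$$r\le\Bigl\lceil\sum_C|C|\,x_{iC}\Bigr\rceil\le\lceil m_i/\delta\rceil\le g/\delta^2 .$$
Hence the set $Q$ of multiples of $g$ in $[r]$ has at most $1/\delta^2$ elements. Consider the equations
$$\sum_Cz_C=m_i,\qquad\quad \sum_C|C\cap[a_\ell]|\,z_C=Y_{i,a_\ell}\quad(\ell\in Q).$$
By (6), they have the nonnegative solution $z_C=x_{iC}$. Using (F1), find a nonnegative solution $z$ with at most $1/\delta^2+1$ positive entries. For each $C$, open $\lceil z_C\rceil$ shelves, and reserve in each of them one *slot* of width $w_j$ for every $j\in C$.

For $\ell\in Q$, the number of slots of width at least $w_{a_\ell}$ is an integer not smaller than $Y_{i,a_\ell}$. By (9), it is therefore at least $|A_i\cap[a_\ell]|=\ell$. Sort the slots by nonincreasing width, and pack $A_i$ as follows.

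1. For $s=1,\dots,r-g$, put item $a_{s+g}$ in the $s$-th slot. This is possible because some $\ell\in Q$ satisfies $s\le\ell<s+g$, so the $s$-th slot exists and has width at least $w_{a_\ell}\ge w_{a_{s+g}}$.
2. Put each of the remaining wide items, at most $g$ in number, in a new shelf.
3. Disregarding the slots from now on, add the thin items one at a time. Open a new shelf only when the item fits in no existing one.

This completes the description of the algorithm.

**Lemma 1.** *The running time of* SHELF *is $(n+1)^{O(1/\varepsilon^5)}$ times a polynomial in the input length.*

**Proof.** There are at most $(n+1)^{K(k+1)}$ guesses, and $K=O(k^4)$. For each guess, we apply (F2) once and (F1) at most $n+2$ times, to systems with $(n+1)^{O(k)}$ variables and constraints. Since $m_i\le n$, each level opens $O(n+c)$ shelves. □

### 2.4. Proof of approximation guarantee

We first show that the linear program is a relaxation for some guess. The three lemmas that follow hold for every guess that is not skipped.

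**Lemma 2.** *For some guess in Step* (a), *the linear program is feasible and $P\ge\mathrm{opt}(N)$.*

**Proof.** Let $S_1,S_2,\dots$ be the nonempty shelves of an optimal solution, by nonincreasing height. If there are fewer than $K$, append empty shelves until there are $K$. For $i\le K$, guess $H_i=h(S_i)$, and let $G_i$ consist of the $k$ lowest-numbered items of $S_i$, or of all its items if $|S_i|<k$. Then $S_i\cap[t_i]=G_i$. Assign $S_i$ to level $i$.

The other shelves have total height at most $R$. Assign each such shelf $S$ to the last low level $i$ with $H_i\ge h(S)$, which exists because $H_{K+1}=H_K$. Then $(1-\delta)H_i\le h(S)$, since otherwise $H_{i+1}$ would be defined and at least $h(S)$.

Give the variables the values described in Section 2.1. Constraints (3)–(7) hold by construction, and (8) follows by summing the last inequality over the shelves on low levels. The objective value is $\mathrm{opt}(N)$. □

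**Lemma 3.** *For each tall level $i$, Step* (d.1) *yields a shelf of profit at least $(1-\varepsilon)p(A_i)$.*

**Proof.** For $j\le t_i$, constraint (7) makes $Y_{ij}=|G_i\cap[j]|$ an integer, so $|A_i\cap[j]|=Y_{ij}$ by (9). Thus $A_i\cap[t_i]=G_i$, and the first $t_i$ terms of the last sum in (10) vanish. It follows that
$$w(A_i)\le1+w_{t_i+1}.$$
If $w(A_i)\le1$, nothing is left out. Otherwise $t_i<n$, and hence $|G_i|=k$. Every item of $G_i$ has width at least $w_{t_i+1}$, so leaving out any one of them gives a shelf. The least profitable one has profit at most $p(A_i)/k$. □

**Lemma 4.** *For each low level $i$, Step* (d.2) *uses at most $m_i/(1-\delta)+c$ shelves.*

**Proof.** If no thin item opens a shelf, the number of shelves is at most
$$\sum_C\lceil z_C\rceil+g\ \le\ (m_i+1/\delta^2+1)+(\delta m_i+1)\ \le\ \frac{m_i}{1-\delta}+c .$$
Otherwise, every shelf but the last has width greater than $1-\delta$. Since $w(A_i)\le m_i+1$, the number of shelves is then at most $(m_i+1)/(1-\delta)+1\le m_i/(1-\delta)+c$. □

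**Lemma 5.** *Step* (e) *deletes at most an $\varepsilon$ fraction of the profit, and the remaining shelves have total height at most 1.*

**Proof.** The $k$ choices of $f$ partition the shelves, which proves the first claim.

For the second, give each shelf of level $i$ the *nominal height* $H_i$. By (9), this is at least its true height. Let $\eta_1\ge\eta_2\ge\cdots$ be the nominal heights in the order of Step (e), so that $\eta_s=H_s$ for $s\le K$. Put $T:=\sum_{s>K}\eta_s$. The total nominal height is $1-R+T$, so it suffices to show that we delete at least $T-R$.

Lemma 4, together with (8) and (1), gives
$$T\le\sum_{i>K}H_i\Bigl(\frac{m_i}{1-\delta}+c\Bigr)\le\frac{R}{(1-\delta)^2}+\frac{cH_K}{\delta}.$$
As $1-\varepsilon\le(1-\delta)^2$ and $c/\delta=\varepsilon(K-k)$, we obtain
$$(1-\varepsilon)T\le R+\varepsilon(K-k)H_K. \tag{11}$$
Each deleted shelf is nominally at least as high as each of the (up to) $k-1$ shelves that follow it. Therefore
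$$\eta_f+\eta_{f+k}+\eta_{f+2k}+\cdots\ \ge\ \varepsilon\sum_{s\ge f}\eta_s\ \ge\ \varepsilon(K-k)H_K+\varepsilon T\ \ge\ T-R,$$
where the second inequality uses $f\le k$ and the last one is (11). □

By Lemmas 3–5, every guess that is not skipped produces a solution. Profit is lost only in Steps (d.1) and (e). For the guess of Lemma 2, the solution therefore has profit at least
$$(1-\varepsilon)^2\sum_ip(A_i)\ \ge\ (1-\varepsilon)^2P\ \ge\ (1-2\varepsilon)\,\mathrm{opt}(N).$$
Any required accuracy $\varepsilon_0\in(0,1)$ is reached by taking $k=\lceil2/\varepsilon_0\rceil$. With Lemma 1, this proves our result.

**Theorem 1.** SHELF *is a PTAS for the 2SKP with arbitrary nonnegative profits, and in particular for the 2SKP with profits equal to areas.*

## 3. Conclusions

Two choices account for the brevity of the proof. A shelf counts as tall because of its rank in the solution, rather than because its height exceeds a fixed threshold. Rounding errors are measured in space, and become losses of profit only when the cheapest of $k$ disjoint candidates is deleted. As a result, no lower bound on the optimum and no relation between profits and sizes is needed.

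The exponent of $n$ in our running time is polynomial in $1/\varepsilon$, whereas the bound in [1] has an exponent at least exponential in $1/\varepsilon$. We leave open whether the exponent can be made independent of $\varepsilon$.
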